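# Sharp Limits of Sparse Belief Grids for POMDP with Discounted and Average Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case accuracy of the discretized lower approximations studied by Yu and Bertsekas when every grid point is a belief supported on at most $r$ states. The grid may be arbitrarily large, and both the grid and the interpolation weights may be chosen for the problem at hand. The worst case is over all finite POMDP with $A\ge2$ controls, $B\ge2$ observations, costs in $[0,1]$ and any number of states. For average cost, assuming a constant optimal cost and a continuous differential cost of span at most $H$, with $H\ge 1$ fixed, the error is asymptotic to $H/\log_B r$. For a fixed discount factor $\alpha$, we find the error up to constant factors. It is an explicit power of $r$ whose exponent changes form at $\alpha^2B=1$, with an extra logarithm at that point.

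## 1 INTRODUCTION

We study partially observable Markov decision processes (POMDP) with a finite state space $\mathcal S$, a set $\mathcal U$ of $A\ge2$ controls, a set $\mathcal Z$ of $B\geq 2$ observations, and costs $g_u(s)\in[0,1]$. A discretized approximation writes each belief as a convex combination of finitely many grid points. This yields a finite-state MDP whose optimal cost is a lower bound for that of the POMDP.

The method was developed for discounted problems by (Lovejoy, 1991) and (Zhou and Hansen, 2001). (Yu and Bertsekas, 2004) added a second scheme and extended both to average cost. They proved convergence as the mesh tends to zero, assuming in the average cost case a constant optimal cost and a continuous differential cost.

Their best reported bounds, however, come from grids to which this theory does not apply. These grids lie on the vertices and edges of the belief simplex, so with three or more states their mesh stays bounded away from zero. Yet the bounds were nearly exact on all three test problems. The authors also point out that a concatenated mapping needs grid points only in lower dimensional spaces. We ask how far this idea can be taken: what can be guaranteed by grids on faces spanned by at most $r$ states?

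The case $r=1$ includes QMDP (Littman, Cassandra, and Kaelbling, 1995), which was refined by (Hauskrecht, 2000) and (Krale et al., 2025) by delaying the revelation of the state. Beliefs with small support also underlie the region-observable models of (Zhang and Liu, 1997). Error analyses of belief quantization, such as (Saldi, Yüksel, and Linder, 2017) and (Demirci, Kara, and Yüksel, 2023), require a fine mesh.

The closest earlier guarantees that are independent of $|\mathcal S|$ concern independently sampled scenarios or particles (Kearns, Mansour, and Ng, 1999; Ye et al., 2017; Lim et al., 2023). They give sufficient sample sizes for finite horizon or discounted problems, and we reuse the idea of counting policies from this line of work. We know of no earlier sharp rate, under either criterion, that covers arbitrary sparse grids and arbitrary weights.

We obtain such rates under both criteria, in the worst case over the number of states.

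- **Discounted cost (Theorem 1).** When $\alpha^2B>1$, the error has order $r^{-\ln(1/\alpha)/\ln B}$. When $\alpha^2B<1$, weights adapted to the model beat the Monte Carlo rate $r^{-1/2}$, and the exact exponent involves $A$ as well.
- **Average cost (Theorem 2).** Under the assumptions of Yu and Bertsekas, with a fixed bound $H\geq1$ on the span of the differential cost, the error is $(1+o(1))H/\log_Br$. Hence the support size needed to guarantee error $\epsilon$ is $B^{(1+o(1))H/\epsilon}$ as $\epsilon\to0$.

Section 2 treats discounted cost and Section 3 treats average cost. Section 4 draws consequences for particular grids.

## 2 DISCOUNTED CASE

Let $X$ be the belief simplex, $p(\tilde s,z|s,u)$ the joint law of the next state and observation, and $\phi_u(x,z)$ the updated belief. A prime denotes transpose. For $\alpha\in(0,1]$ put

$$(T_uJ)(x)=x'g_u+\alpha\,\mathrm E_{z|x,u}\{J(\phi_u(x,z))\},\qquad TJ=\min_uT_uJ,\qquad V_N=T^N0 .$$

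For $\alpha<1$, the optimal cost is $J^*_\alpha=\lim_NV_N$.

### 2.1 SPARSE DISCRETIZATION SCHEMES

**Definition 1 ($r$-Sparse Scheme)** *A belief is $r$-sparse if it has at most $r$ nonzero entries. An $r$-sparse scheme consists of finitely many $r$-sparse beliefs $x_i$ and weights $\gamma_i(x)\ge0$ with $\sum_i\gamma_i(x)=1$ and $\sum_i\gamma_i(x)x_i=x$ for all $x\in X$.*

Write $(IJ)(x)=\sum_i\gamma_i(x)J(x_i)$. The two mappings considered by Yu and Bertsekas are

$$\widetilde T_{D_1}J=TIJ,\qquad \widetilde T_{D_2}J=\min_uIT_uJ\ \ge\ ITJ. \tag{1}$$

We write $\widetilde T$ for either of them, and all our results hold for both. Each is monotone and satisfies $\widetilde T(J+c)=\widetilde TJ+\alpha c$ for constants $c$.

Let $\tilde V_N=\widetilde T^N0$. Proposition 2 of (Yu and Bertsekas, 2004) gives $\tilde V_N\le V_N$, also for $\alpha=1$. For $\alpha<1$, the approximation is $\tilde J_\alpha=\lim_N\tilde V_N\le J_\alpha^*$. Define

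$$\mathcal E_\alpha(r)=\sup_{\text{POMDP}}\ \inf_{r\text{-sparse schemes}}\ \|J^*_\alpha-\tilde J_\alpha\|_\infty ,$$

where $A$ and $B$ are fixed and $\mathcal S$ is any finite set. In this section, the constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $\alpha,A,B$.

**Theorem 1** *Fix $A,B\ge2$ and $\alpha\in(0,1)$. For $r\ge2$ we have $\mathcal E_\alpha(r)\asymp\rho(r)$, where*

$$\rho(r)=\begin{cases} r^{-\ln(1/\alpha)/\ln B}, & \alpha^2B>1,\\ r^{-1/2}\ln r, & \alpha^2B=1,\\ r^{-\ln(\sqrt A/\alpha)/\ln(AB)}, & \alpha^2B<1.\end{cases}$$

Since $\mathcal E_\alpha$ is nonincreasing and at most $1/(1-\alpha)$, it suffices to prove this for large $r$. We begin with two lemmas that also hold for $\alpha=1$.

A deterministic policy $\pi$ assigns a control to every string of observations. Let $c^\pi_t(s)\in[0,1]$ be its expected cost at stage $t$ from initial state $s$, so that $V_N(x)=\min_\pi\sum_{t<N}\alpha^tx'c_t^\pi$.

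**Lemma 1** *Let $x\in X$, let $Y$ be a random belief, and put $d_t=\mathrm E\max_\pi(x-Y)'c_t^\pi$. Then*

$$\mathrm E\,V_N(Y)\ge V_N(x)-\sum_{t<N}\alpha^td_t .$$

*If moreover*

$$\mathrm E\,e^{f'(Y-x)}\le e^{\kappa\|f\|_\infty^2}\qquad\forall f\in\mathbb R^{\mathcal S}, \tag{2}$$

*then $d_t\le\min\{1,\sqrt{8\kappa B^t\ln A}\}$.*

**Proof:** The first claim is immediate from the formula for $V_N$, and $d_t\le 1$ is clear. The vector $c_t^\pi$ depends on at most $1+B+\dots+B^t\le2B^t$ decisions, so it takes at most $A^{2B^t}$ values. By Jensen's inequality and (2), $e^{\theta d_t}\le A^{2B^t}e^{\kappa\theta^2}$ for all $\theta>0$. Optimize over $\theta$. $\square$

Our examples share the following opening. At a *start state* $s^\circ$, every control has the same cost, gives the same deterministic observation, and leads to the same distribution $\bar x$. On the support of $\bar x$ the control again has no effect; we call this the *idle stage*. Let $x^\circ$ be the point mass at $s^\circ$.

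**Lemma 2** *For a POMDP with this opening, any scheme and any $N\ge2$,*

$$V_N(x^\circ)-\tilde V_N(x^\circ)\ge\alpha\sum_i\gamma_i(\bar x)\,[V_{N-1}(\bar x)-V_{N-1}(x_i)].$$

*Every $x_i$ with $\gamma_i(\bar x)>0$ is supported within the support of $\bar x$.*

**Proof:** If $\gamma_i(x)>0$, then $x_i$ vanishes wherever $x$ does. This gives the last claim, and also $(IJ)(x^\circ)=J(x^\circ)$. Let $c$ be the cost at $s^\circ$. For $\widetilde T_{D_1}$,

$$\tilde V_N(x^\circ)=c+\alpha(I\tilde V_{N-1})(\bar x)\le c+\alpha(IV_{N-1})(\bar x).$$

For $\widetilde T_{D_2}$ and any control $u$,

$$\tilde V_N(x^\circ)=c+\alpha\tilde V_{N-1}(\bar x)\le c+\alpha(IT_uV_{N-2})(\bar x)=c+\alpha(IV_{N-1})(\bar x),$$

where the last equality uses the idle stage. Subtract from $V_N(x^\circ)=c+\alpha V_{N-1}(\bar x)$. $\square$

### 2.2 A SCHEME THAT ATTAINS THE RATE

We sparsify a belief so that the early stage costs of all policies are preserved exactly, while later costs fluctuate about as much as under independent sampling. Rounding under linear constraints is familiar from balanced sampling (Deville and Tillé, 2004) and, with concentration bounds, from (Bansal, 2019). We prove the version we need with the Gaussian projection of (Rothvoss, 2017) and the divergence calculation of (Meyer and Woodroofe, 2000).

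**Lemma 3** *Let $F\subset\mathbb R^{\mathcal S}$ be a subspace that contains the constants, with $16(\dim F+1)\le r$. For every $x\in X$ there is a random $r$-sparse belief $Y$ such that $\mathrm EY=x$, $f'Y=f'x$ for all $f\in F$, and (2) holds with $\kappa=4096/r$.*

**Proof:** We describe one step, applied to a belief $y$ with support size $\nu>r$. Let $Q$ consist of the $k=\lceil\nu/2\rceil$ states of least mass in the support. Each has mass at most $2/\nu$. Consider the symmetric polytope

$$K=\Big\{\xi\in[-1,1]^Q:\ \sum_{s\in Q}\xi_s=0,\quad \sum_{s\in Q}\xi_sy(s)f(s)=0\ \ \forall f\in F\Big\}.$$

Let $\omega$ be a standard Gaussian vector in $\mathbb R^Q$ and $\xi$ the Euclidean projection of $16\omega$ onto $K$. Let $d$ be the dimension of the smallest face of $K$ containing $\xi$.

The projection is 1-Lipschitz and piecewise affine, and on each piece it projects onto the affine hull of a face. Hence $\omega\mapsto\xi$ has divergence $16d$ almost everywhere. Gaussian integration by parts gives

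$$16\,\mathrm Ed=\mathrm E\,\omega'\xi\le\mathrm E\|\omega\|_1\le k.$$

The event $\Omega=\{d\le k/8\}$ therefore has probability at least $1/2$. It is invariant under $\omega\mapsto-\omega$, and $\xi$ is odd in $\omega$.

Draw $\xi$ conditionally on $\Omega$. Set $y^+(s)=(1+\xi_s)y(s)$ on $Q$ and $y^+(s)=y(s)$ elsewhere. Then $y^+$ is a belief, $\mathrm Ey^+=y$, and $f'y^+=f'y$ for $f\in F$.

*The support shrinks.* Let $k_+,k_-,k_0$ count the coordinates of $\xi$ equal to $1$, equal to $-1$, and strictly between. The face containing $\xi$ has dimension at least $k_0-\dim F-1$. Since $\dim F+1\le k/8$, we get $k_0\le k/4$ on $\Omega$. Also $k_+\le k_-+k_0$, because $\sum_s\xi_s=0$. Thus $k\le2k_-+2k_0$, and $k_-\ge k/4\ge\nu/8$. So $y^+$ has support size at most $7\nu/8$.

*The increment is small.* For $a\in\mathbb R^Q$, the variable $W=a'\xi$ is an odd, $16\|a\|_2$-Lipschitz function of $\omega$. A centered $L$-Lipschitz function $W$ of a standard Gaussian vector satisfies $\mathrm Ee^W\le e^{L^2/2}$ (Boucheron, Lugosi, and Massart, 2013, Theorem 5.5). By symmetry,

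$$\mathrm E\{e^W|\Omega\}=\mathrm E\{\cosh W|\Omega\}\le1+2\,\mathrm E\{\cosh W-1\}\le2e^{128\|a\|_2^2}-1\le e^{256\|a\|_2^2}.$$

For $a_s=y(s)f(s)$ we have $\|a\|_2^2\le2\|f\|_\infty^2/\nu$. Hence $\mathrm Ee^{f'(y^+-y)}\le e^{512\|f\|^2_\infty/\nu}$.

Starting from $x$, repeat the step until the belief is $r$-sparse, and call the result $Y$. This takes at most $|\mathcal S|$ steps. Let $y^{(j)}$ be the belief after $j$ steps and $\nu_j$ its support size. The process

$$\exp\Big(f'(y^{(j)}-x)-512\|f\|_\infty^2\sum_{i<j}1/\nu_i\Big)$$

is a supermartingale. The sum in it never exceeds $r^{-1}\sum_{i\ge0}(7/8)^i=8/r$, which gives (2). $\square$

**Proof of the upper bound in Theorem 1:** Consider a string $(u_0,z_1,\dots,z_t,u_t)$. Associate with it the vector whose entry at $s$ is the expectation of $g_{u_t}(s_t)$ times the indicator of observing $z_1,\dots,z_t$, when these controls are applied from $s$. There are $A(AB)^t$ such vectors, and each $c^\pi_t$ is a sum of some of them.

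Let $m$ be the largest integer with $32(AB)^m\le r$. Let $F$ be spanned by the constants and the above vectors for $t<m$. Then $\dim F\le1+\sum_{t<m}A(AB)^t\le(AB)^m$, so Lemma 3 applies. The resulting $Y$ has $d_t=0$ for $t<m$. With $n=\lceil\log_Br\rceil$, Lemma 1 gives, uniformly in $x$,

$$J_\alpha^*(x)-\mathrm EJ^*_\alpha(Y)\lesssim\sum_{t\ge m}\alpha^t\min\{1,\sqrt{B^t/r}\}\lesssim r^{-1/2}\sum_{t=m}^n(\alpha\sqrt B)^t\asymp\rho(r).$$

The last step uses $(AB)^m\asymp B^n\asymp r$.

To obtain a finite grid, replace $Y$ by the empirical distribution $\hat Y$ of $M$ independent samples from $Y$. It is $r$-sparse, has mean $x$, and has entries that are multiples of $1/M$. Also $\mathrm E\|\hat Y-Y\|_1\le\sqrt{r/M}$.

Take $\gamma(x)$ to be the law of $\hat Y$. Since $J_\alpha^*$ is $(1-\alpha)^{-1}$-Lipschitz in $\|\cdot\|_1$, a large $M$ gives $IJ^*_\alpha\ge J^*_\alpha-\delta$ with $\delta\lesssim\rho(r)$. By (1), $\widetilde TJ^*_\alpha\ge J^*_\alpha-\delta$. Iterating gives $\tilde J_\alpha\ge J_\alpha^*-\delta/(1-\alpha)$. $\square$

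### 2.3 A MATCHING EXAMPLE

The example offers bets that are all fair under the true belief, but some of which are profitable under any sparse belief. We use a standard embedding of the type introduced by (Kashin, 1977).

**Lemma 4** *If $M\ge64k$, there are $\varepsilon_1,\dots,\varepsilon_M\in\{-1,1\}^k$ with $\frac1M\sum_w|\varepsilon_w'v|\ge\frac14\|v\|_2$ for all $v\in\mathbb R^k$.*

**Proof:** Choose the $\varepsilon_w$ independently and uniformly. For a unit vector $v$, the second moment of $\varepsilon_1'v$ is $1$ and the fourth is at most $3$. By Hölder's inequality, $\mathrm E|\varepsilon_1'v|\ge1/\sqrt3$. With independent random signs $\eta_w$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$\mathrm E\sup_{\|v\|_2=1}\Big(\mathrm E|\varepsilon_1'v|-\frac1M\sum_w|\varepsilon_w'v|\Big)\le\frac2M\mathrm E\sup_{\|v\|_2=1}\sum_w\eta_w|\varepsilon_w'v|\le\frac2M\mathrm E\Big\|\sum_w\eta_w\varepsilon_w\Big\|_2\le2\sqrt{\frac kM}.$$

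The right side is at most $1/4$, and $1/\sqrt3-1/4>1/4$. $\square$

**Proof of the lower bound in Theorem 1:** Identify $\mathcal Z$ with $\{0,\dots,B-1\}$ and fix a surjection $\beta:\mathcal U\to\{-1,1\}$. Let $n$ and $m$ be the least integers with $B^n\ge2r$ and $(AB)^m\ge64B^n$. For large $r$ we have $m<n$ and $n-m\asymp\ln r$.

For $m\le t<n$ we have $A^m\ge64B^{n-t}$. Lemma 4 thus provides sign functions on $\mathcal Z^{n-t}$ indexed by $w\in\mathcal U^m$. Subtract from each its mean and divide by two. This gives mean-zero functions $f_{t,w}:\mathcal Z^{n-t}\to[-1,1]$ such that, for every vector $v$ with average entry $\bar v$,

$$A^{-m}\sum_w|f_{t,w}'v|\ge\tfrac18\|v-\bar v\mathbf 1\|_2\ge\tfrac18B^{(t-n)/2}\|v-\bar v\mathbf 1\|_1. \tag{3}$$

The POMDP runs as follows.

1. The start state draws a uniform hidden word $\sigma\in\mathcal Z^n$. The idle stage follows.
2. The next $B$ controls select a *mode* in $\mathcal Z\cup\{*\}$, through a fixed surjection from $\mathcal U^B$.
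3. Rounds $t=0,\dots,n-1$ follow. In round $t$, control $u$ costs $(1-\beta(u)F_t)/2$, and then $\sigma_{t+1}$ is observed.
4. The process enters an absorbing state.

In mode $j\in\mathcal Z$, we set $F_t=\mathbf 1\{\sigma_{t+1}=j\}-1/B$. In mode $*$, we set $F_t=0$ for $t<m$ and $F_t=f_{t,w}(\sigma_{t+1},\dots,\sigma_n)$ for $t\ge m$, where $w$ lists the controls of the first $m$ rounds. All other costs are $1/2$ and all other observations are $0$. The state records the time, $\sigma$, and the controls used since the idle stage.

Under the uniform belief $\bar x$, each $F_t$ has mean zero given the controller's information. So $J_\alpha^*(\bar x)=1/(2(1-\alpha))$.

Now let $y$ be an $r$-sparse distribution of $\sigma$ at the idle stage, and put

$$D(y)=\alpha^{-(B+1)}[J^*_\alpha(\bar x)-J^*_\alpha(y)].$$

Let $y_t$ be the distribution whose first $t$ letters have the same law as under $y$ and whose remaining letters are independent and uniform. Then $\|y-y_0\|_1\ge2(1-r/B^n)\ge1$.

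In each round, let the controller choose $\beta(u)$ to be the sign of the conditional mean of $F_t$ under $y$. Write $y(a)$ for the probability of a prefix $a$. In mode $j$, round $t$ saves $\frac12\sum_{a\in\mathcal Z^t}|y(aj)-y(a)/B|$ in expectation. Averaging over $j$ gives

$$D(y)\ge\frac1{2B}\sum_{t<n}\alpha^t\|y_{t+1}-y_t\|_1. \tag{4}$$

In mode $*$ with word $w$, round $t\ge m$ saves $\frac12\sum_{a\in\mathcal Z^t}\big|\sum_by(ab)f_{t,w}(b)\big|$. Averaging over $w$ and applying (3) for each $a$ gives

$$D(y)\ge\frac1{16}\sum_{t=m}^{n-1}\alpha^tB^{(t-n)/2}\|y-y_t\|_1. \tag{5}$$

Fix $\tau$ with $m\le\tau<n$. Either $\sum_{t<\tau}\|y_{t+1}-y_t\|_1\ge1/2$, or the triangle inequality gives $\|y-y_t\|_1\ge1/2$ for all $t\le\tau$. By (4) and (5),

$$D(y)\ge\min\Big\{\frac{\alpha^\tau}{4B},\ \frac{B^{-n/2}}{32}\sum_{t=m}^\tau(\alpha\sqrt B)^t\Big\}.$$

We choose $\tau$ according to the regime.

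- If $\alpha^2B>1$, take $\tau=n-1$. Both terms are $\gtrsim\alpha^n$.
- If $\alpha^2B<1$, take $\tau=m$. Both terms are $\gtrsim\alpha^mB^{(m-n)/2}\asymp(\alpha/\sqrt A)^m$.
- If $\alpha^2B=1$, take $\tau=\lfloor(m+n-1)/2\rfloor$. The sum has at least $(n-m)/2$ terms, and $\alpha^\tau=B^{-n/2}B^{(n-\tau)/2}$. Both terms are $\gtrsim(n-m)B^{-n/2}$.

In every case $D(y)\gtrsim\rho(r)$. Letting $N\to\infty$ in Lemma 2 gives $J^*_\alpha(x^\circ)-\tilde J_\alpha(x^\circ)\gtrsim\rho(r)$ for every $r$-sparse scheme. $\square$

## 3 SPARSE GRIDS FOR THE AVERAGE COST CRITERION

From now on $\alpha=1$. The optimal average cost of the modified belief MDP associated with $\widetilde T$ is $\tilde J^*(x)=\lim_N\tilde V_N(x)/N$. The limit exists because only finitely many beliefs are reachable from $x$ in that MDP.

Let $\mathcal M(H)$ be the class of POMDP for which

$$\lambda^*+h^*=Th^* \tag{6}$$

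has a solution with $\lambda^*$ constant, $h^*$ continuous and $\max h^*-\min h^*\le H$. This is the hypothesis of Theorem 3 in (Yu and Bertsekas, 2004), with the span made explicit. The constant $\lambda^*$ is the optimal average cost, and $\tilde J^*\le\lambda^*$. Define

$$\mathcal E(r,H)=\sup_{\mathcal M(H)}\ \inf_{r\text{-sparse schemes}}\ \|\lambda^*-\tilde J^*\|_\infty .$$

**Theorem 2** *Fix $A,B\ge2$ and let $\ell=\log_Br$. There are constants $C$ and $r_0$, depending only on $A$ and $B$, such that for all $r\ge r_0$ and $H\ge1$,*

$$\Big(1-\frac{C\ln\ell}{\ell}\Big)\frac H{\ell+H}\ \le\ \mathcal E(r,H)\ \le\ \Big(1+\frac{C\ln\ell}\ell\Big)\frac H\ell .$$

*The upper bound is achieved by a scheme that depends only on $\mathcal S$ and $r$. For the lower bound, there is a POMDP in $\mathcal M(H)$ with at most $Cr\ell^9(\ell+H)$ states on which every $r$-sparse scheme has at least the stated error at every belief.*

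### 3.1 ANALYSIS OF MULTINOMIAL WEIGHTS

**Proof of the upper bound:** Use the regular grid of beliefs whose entries are multiples of $1/r$. Let $\gamma(x)$ be the law of the empirical distribution of $r$ independent samples from $x$. Hoeffding's lemma gives (2) with $\kappa=1/(2r)$. By Lemma 1,

$$IV_k\ge V_k-\delta_k,\qquad\delta_k=2\sum_{t<k}\sqrt{B^t\ln A/r}.$$

Since $\delta_{k-1}\le\delta_k$, (1) yields $\widetilde TV_{k-1}\ge V_k-\delta_k$. By induction and summation of the geometric series,

$$\tilde V_L\ge V_L-\sum_{k\le L}\delta_k\ge V_L-17\sqrt{B^L\ln A/r}.$$

By (6), $V_L\ge T^L(h^*-\max h^*)\ge L\lambda^*-H$. If $\tilde V_L\ge c$ on $X$ for a constant $c$, then $\tilde V_{NL}\ge Nc$ for all $N$. Therefore

$$\lambda^*-\tilde J^*(x)\le\frac{H+17\sqrt{B^L\ln A/r}}L\qquad\forall x\in X,\ L\ge1 .$$

Take $L=\lfloor\ell-2\log_B\ell\rfloor$, so that $B^L/r\le\ell^{-2}$. $\square$

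### 3.2 A MATCHING EXAMPLE

To match the leading constant, the controller must turn any $r$-sparse belief into near certainty within $(1+o(1))\ell$ stages. The same observations must leave it almost unable to guess the state under the true belief.

We hide a point in a vector space over a finite field and let the controller ask for the line through it in a chosen direction. Naming a direction takes time, so the list of directions must be short. The next lemma uses the standard Fourier argument for small-bias sets and random Cayley graphs (Naor and Naor, 1993; Alon and Roichman, 1994).

**Lemma 5** *Let $q$ be prime, $q^n\ge q^2r$ and $M\ge q^4n\ln q$. There are nonzero $v_1,\dots,v_M\in\mathbb F_q^n$ such that every $r$-sparse distribution $y$ on $\mathbb F_q^n$ has an index $w$ with*

$$W_w(y):=\sum_{\text{lines }\Lambda\text{ parallel to }v_w}\ \max_{\sigma\in\Lambda}y(\sigma)\ \ge\ 1-\frac1q .$$

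**Proof:** Choose the $v_w$ independently and uniformly among the nonzero vectors. For $\zeta\ne0$, the probability that $\zeta'v_w=0$ is at most $1/q$. By Hoeffding's inequality, the fraction of $w$ with $\zeta'v_w=0$ exceeds $q^{-1}+q^{-2}$ with probability at most $e^{-2M/q^4}\le q^{-2n}$. Fix a choice for which this happens for no $\zeta\neq0$.

Let $\psi=\sqrt y$, and let $\hat\psi$ be its expansion in the orthonormal basis of characters. Then $\sum_\zeta|\hat\psi(\zeta)|^2=1$. By Cauchy–Schwarz, $|\hat\psi(0)|^2\le r/q^n\le q^{-2}$.

Averaging along the lines parallel to $v_w$ is the orthogonal projection onto the characters with $\zeta'v_w=0$. Hence

$$S_w:=\sum_\Lambda\Big(\sum_{\sigma\in\Lambda}\psi(\sigma)\Big)^2=q\sum_{\zeta:\,\zeta'v_w=0}|\hat\psi(\zeta)|^2 .$$

The average of $S_w$ over $w$ is at most $q(q^{-2}+q^{-1}+q^{-2})=1+2/q$.

On the other hand, expand each square and keep only the diagonal terms and the cross terms involving one heaviest point of the line. This gives $S_w\ge1+2(1-W_w(y))$. So $1-W_w(y)\le1/q$ for some $w$. $\square$

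**The example.** Choose a prime $q\in[\ell,2\ell]$, and let $n$ be least with $q^n\ge q^2r$. Put $R=Hq/(q+1)$ and

$$n_1=\lceil\log_A(q^4n\ln q)\rceil,\quad n_2=\lceil\log_B(2q^{n-1})\rceil,\quad n_3=\lceil\log_Aq\rceil,\quad n_4=\lceil H\rceil,\quad n_5=\lceil\log_B(2n_2)\rceil .$$

Take directions $v_w$, indexed by $w\in\mathcal U^{n_1}$, from Lemma 5.

At most a fraction $n_2B^{-n_5}\le1/2$ of the words in $\mathcal Z^{n_2}$ contain $n_5$ consecutive ones. For each direction we can therefore label its $q^{n-1}$ lines by distinct words with no such run. We also number the points of each line from $1$ to $q$, and fix a surjection $\mathcal U^{n_3}\to\{1,\dots,q\}$.

The POMDP repeats the following episode.

| Phase | Stages | Description |
|---|---|---|
| Start | $1$ | From $s^\circ$, a hidden $\sigma\in\mathbb F_q^n$ is drawn uniformly. |
| Idle | $1$ | The control has no effect. |
| Query | $n_1$ | The controls spell $w$. |
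| Answer | $n_2$ | The observations spell the label of the line $\sigma+\mathbb F_qv_w$. |
| Guess | $n_3$ | The controls name a point of that line. |
| Payout | $n_4$ | Each stage costs $1-R/n_4$ if the named point is $\sigma$. |
| Marker | $n_5$ | Each observation is $1$, and the last stage leads to $s^\circ$. |

All other costs are $1$ and all other observations are $0$. A state other than $s^\circ$ records the time within the episode, $\sigma$, and the query and guess controls used so far.

Since $q^{n-1}<q^2r$, we have $n_2\le\ell+O(\ln\ell)$. Also $n_1,n_3,n_5=O(\ln\ell)$. So the episode length satisfies

$$P=2+n_1+\dots+n_5\le\ell+H+O(\ln\ell). \tag{7}$$

The number of states is at most $Pq^nA^{n_1+n_3}=O(r\ell^9(\ell+H))$.

**Proposition 1** *The example belongs to $\mathcal M(H)$, with $\lambda^*=1-R/(qP)$.*

**Proof:** In an episode begun at $s^\circ$, the point $\sigma$ is uniform on the announced line given the observations. Every policy thus guesses correctly with probability $1/q$, and has expected episode cost $P-R/q=P\lambda^*$.

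Let $\tau(s)<P$ be the number of stages from $s$ to $s^\circ$, with $\tau(s^\circ)=0$. For a deterministic policy $\pi$, put

$$h^\pi(s)=\sum_{t<\tau(s)}(c_t^\pi(s)-\lambda^*).$$

This equals $\tau(s)R/(qP)$ minus the expected saving in the remaining payout stages. So it lies in $[-R,R/q]$, an interval of length $H$.

Suppose $\pi$ starts with $u$ and continues with $\pi_z$ after observing $z$. Then

$$h^\pi(s)=g_u(s)-\lambda^*+\sum_{\tilde s,z}p(\tilde s,z|s,u)\,h^{\pi_z}(\tilde s). \tag{8}$$

For $s\ne s^\circ$ this follows from the definition. For $s=s^\circ$ both sides are zero, by the first paragraph.

Define $h^*(x)=\min_\pi x'h^\pi$. It is a minimum of finitely many linear functions, so it is continuous, and its span is at most $H$. Averaging (8) over $s\sim x$ and minimizing over $u$ and the $\pi_z$ gives (6). $\square$

**Proposition 2** *For the example and any scheme, $\tilde J^*(x)=\tilde V_P(x^\circ)/P$ for all $x\in X$.*

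**Proof:** A transition of the modified MDP consists of an interpolation and a Bayes update with some observation, in either order. Interpolation never enlarges the support. By induction, every state in the support of the current belief is the end of a feasible state path that produces the observations drawn so far.

Every feasible path of $2P$ stages produces $n_5$ consecutive ones. The answer and the marker are both flanked by zeros, and no label contains such a run. Thus any feasible path whose last $n_5$ observations are ones ends at $s^\circ$.

It follows that the modified MDP reaches $x^\circ$ within $2P$ stages, from every belief and under every policy. Afterwards it returns to $x^\circ$ exactly every $P$ stages. Its optimal average cost is therefore the optimal cost of one such cycle divided by $P$. $\square$

**Proof of the lower bound in Theorem 2:** For the uniform belief $\bar x$ at the idle stage, $V_{P-1}(\bar x)=P-1-R/q$.

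From an $r$-sparse belief $y$ at that stage, the controller can query the direction given by Lemma 5 and name the most likely point of the announced line. Hence $V_{P-1}(y)\le P-1-R(1-1/q)$.

Since $V_P(x^\circ)=P\lambda^*$, Lemma 2 and Proposition 2 give

$$\lambda^*-\tilde J^*(x)\ge\frac{R(1-2/q)}P=\frac{q-2}{q+1}\cdot\frac HP\qquad\forall x\in X.$$

The bound follows from (7) and $q\ge\ell$. $\square$

## 4 CONSEQUENCES FOR PARTICULAR GRIDS

**Edge grids.** The k-E patterns of (Yu and Bertsekas, 2004) are 2-sparse, and hence $r$-sparse for every $r\ge2$. Given $\eta>0$, take first $r$ and then $H$ large in Theorem 2. We obtain a POMDP with two controls and two observations that satisfies (6) with a continuous $h^*$. It has $\lambda^*\ge1-\eta$, while $\tilde J^*\le\eta$ for every edge grid and all weights. Adding random interior points, as in their k-E+n-R patterns, does not help, because a point of full support cannot occur in a representation of $\bar x$.

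**Freudenthal weights.** The upper bound of Theorem 2 depends on the weights as well as the grid. On the same regular grid, the Freudenthal weights of (Lovejoy, 1991) split the uniform belief on $2r$ consecutive states into its odd and even halves. This is the known defect of systematic resampling (Douc, Cappé, and Moulines, 2005).

Consider episodes of three stages: draw one of these states, idle, and guess its parity, with cost $1$ for a wrong guess and $0$ otherwise. The argument of Proposition 1 puts this POMDP in $\mathcal M(2)$ with $\lambda^*=1/6$. Yet $\tilde J^*(x^\circ)=0$. So the worst-case error of these weights does not tend to zero with $r$.

**Concatenated mappings.** Let $I_0$ interpolate between the vertices of $X$. The mapping $T^LI_0$ reveals the state once every $L$ stages. On $\mathcal M(H)$ its average cost per stage is at least $\lambda^*-H/L$, because $V_L\ge L\lambda^*-H$. For fixed $H\geq 1$ and $r\to\infty$, the best $r$-sparse scheme thus guarantees asymptotically no more than $\lceil\log_Br\rceil$ stages of exact lookahead on the vertex grid.

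## 5 CONCLUSION

We have found the worst-case error of discretized lower approximations whose grid points lie on low-dimensional faces. The result is sharp up to constant factors for a fixed discount factor, and asymptotically exact for average cost with a fixed span bound $H\ge1$. In particular, a constant optimal cost and a continuous differential cost do not by themselves explain the accuracy that edge grids showed in experiments.

Our results concern the lower bounds themselves, and do not address the cost of the associated policies or the effort of computing the weights. The case of a single observation remains open, as does the exact constant in Theorem 2 when $H$ is comparable to $\log_Br$.
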